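# Surprise in Elections under Polyhedral Voting Rules: Matching Bounds and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voter who forecasts an election from her contacts and a media report is surprised when she names the wrong winner. Massand and Nath found thresholds for surprise with two candidates on a dense two-block network, and left the case of more candidates open. We treat any fixed number of candidates and every polyhedral rule. This class contains the scoring rules and, with suitable tie-breaking, single transferable vote (STV) and the usual Condorcet rules. For a voter of large effective degree whose neighbourhood satisfies a covariance condition, we determine the probability of surprise up to constant factors and an additive error exponentially small in that degree. Link probabilities may vary from pair to pair, and links may be reciprocated. In block models with fixed parameters and degree scale $D$, either sparse or dense and nondegenerate, the probability is $\Theta(D^{-\rho/2}e^{-JD})$ for explicit $J$ and $\rho$. In the sparse case with $J>0$, surprise disappears from an electorate of $n$ voters at $JD=\log n-\frac{\rho}{2}\log\log n$. Here $\rho=1$ for scoring rules, while STV with $m$ candidates can have $\rho=m-1$. We also give an STV election in which perfectly accurate media create surprise.

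## 1 Introduction

People judge how an election is going from their acquaintances and from published forecasts. Acquaintances tend to share one's views, so they form a biased sample. An accurate forecast may correct this bias if voters give it enough weight.

Massand and Nath [12] made this precise for two candidates with vote shares $\frac12\pm\epsilon$. In their model a voter observes each member of her own side with a constant probability $p$, and each opponent with a constant probability $q<p$. The media carry weight $cn$ and have bias $\delta$ towards the loser. Their main result (Theorems 1 and 2 and Corollary 1 of [12]) says that, for large $n$, nobody is surprised with probability at least $1-ne^{-2\sqrt{n-1}}$ if

$$\frac{q(1-2\epsilon)-4c(\epsilon-\delta)}{1+2\epsilon}<p<\frac{q(1+2\epsilon)+4c(\epsilon-\delta)}{1-2\epsilon}. \tag{1}$$

If the left or right inequality is strictly reversed, then the whole majority or the whole minority, respectively, is surprised with high probability.

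Many elections have more than two candidates, and a real voter observes a tiny part of the electorate. Sampling noise then matters as much as bias. To decide whether anyone will be surprised, one needs the probability of surprise up to a constant factor, and this probability depends on the voting rule.

### 1.1 Related work

Dey, Kothari and Nath [3] introduced the boolean notion of surprise on an undirected block model. They obtain a two-candidate threshold with error $e^{-\Omega(\sqrt n)}$, and compare three scoring rules for three candidates in a uniform population. The extension of (1) to more candidates is posed as an open direction in [12]. Landgren et al. [10] study homophily and media bias in a related two-opinion model.

With two candidates and no media, surprise is a question about local majorities in a block model. Abbe, Bandeira and Hall [1] and Mossel, Neeman and Sly [13] analysed these sharply for community detection. Dumitriu, Ju and Wang [4] recently did so for majority dynamics with unequal camps. For many candidates, Xia [18] shows that a random profile lies in a polyhedron with probability zero, $e^{-\Theta(n)}$, or an explicit power of $n$. That theorem does not identify the exponent in the second case, which is the case that governs surprise.

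Our method is exponential tilting, as in Bahadur and Rao [2]. Talagrand [17] and Fan, Grama and Liu [5] study the factor missing from Chernoff's bound in one dimension. Ney [15] and Iltis [9] treat fixed sets for i.i.d. vectors. Hashorva and Hüsler [8] find one factor per active constraint for Gaussian vectors. Our formula has the same shape, but holds uniformly for non-identical Bernoulli sums, including while constraints pass from inactive to active.

### 1.2 Our contribution

We fix a polyhedral rule (Definition 1). All constants may depend on it, and hence on the number of candidates.

- Theorem 1 gives upper and lower bounds on the probability of surprise of a regular voter (Definition 2) of large effective degree. They match up to constants, apart from exponentially small terms. The margin, media weight and link probabilities may all vary with $n$.
- Theorem 2 gives a necessary and sufficient condition for an electorate of such voters to be unsurprised, provided those exponentially small terms sum to $o(1)$. It covers directed, undirected and partly reciprocal networks.
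- Theorem 3 extends (1) to every polyhedral rule. It finds the exact order of the error in nondegenerate block models, and the second-order threshold in sparse ones. For the model of [12] with non-extreme parameters, the bound $ne^{-2\sqrt{n-1}}$ becomes $\Theta(\sqrt n\,e^{-Jn})$.

We also show that Theorem 4 of [12], on uninfluential media, needs an extra hypothesis. Section 4 describes two effects that cannot occur under majority voting between two candidates.

## 2 Model

We enlarge each of the four components of the model in [12]. Inequalities between vectors are coordinatewise, and "with high probability" means with probability $1-o(1)$ as $n\to\infty$.

### 2.1 Voter model

There are $n$ voters, candidates $a_1,\dots,a_m$, and $k$ admissible ballots. Voter $i$ casts ballot $\sigma(i)$, and $H_\tau$ is the class of voters casting ballot $\tau$. A *profile* is a nonzero vector $y\ge0$ in $\mathbb R^k$. A rule $r$ maps profiles to candidates and is invariant under scaling. The true winner is $w=r(|H_1|,\dots,|H_k|)$.

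**Definition 1.** The rule is *polyhedral* if for every candidate $w$ there is a finite family $\mathcal A$ of matrices with the following properties. Each $A\in\mathcal A$ has $k$ columns, linearly independent rows and entries in $[-1,1]$, and satisfies $Ay>0$ for some $y>0$. Moreover, for every profile $y$,

$$Ay>0\text{ for some }A\in\mathcal A\ \Longrightarrow\ r(y)\ne w\ \Longrightarrow\ Ay\ge0\text{ for some }A\in\mathcal A. \tag{2}$$

We assume $\mathcal A\neq\emptyset$, since otherwise nobody can be surprised.

A nonconstant scoring rule on all rankings is polyhedral under any tie-breaking. For each rival, take the single row that measures the rival's score minus that of $w$.

More generally, suppose that finitely many hyperplanes through the origin cut the positive orthant into open chambers on which the winner is constant, as for the hyperplane rules of [14]. Suppose also that each boundary profile receives the winner of an adjacent chamber. Triangulating the chambers where $w$ loses into simplicial cones gives (2). With this tie-breaking convention, STV, plurality with runoff, Bucklin, Copeland, maximin, ranked pairs, Schulze and Kemeny are all polyhedral.

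For $A\in\mathcal A$, choose $y>0$ with $\|y\|_1=1$ and $Ay>0$, and let $\gamma_A\in(0,1]$ be the least coordinate of $Ay$. Then

$$\max_\tau(A^{\mathsf T}\theta)_\tau\ \ge\ \theta\cdot Ay\ \ge\ \gamma_A\|\theta\|_1\qquad\text{for all }\theta\ge0. \tag{3}$$

### 2.2 Voter connection model

For $j\ne i$, let $\xi_{ij}$ be the indicator that $i$ observes $j$, and let $p_{ij}$ be its mean. The pairs $(\xi_{ij},\xi_{ji})$, $i<j$, are independent, and the dependence within a pair is arbitrary. This includes the distance-dependent networks simulated in [12]. We put

$$v_{ij}=p_{ij}(1-p_{ij}),\qquad d_i=\sum_{j\ne i}v_{ij},$$

and call $d_i$ the *effective degree* of $i$.

### 2.3 Voters' winner perception model

Let $e_1,\dots,e_k$ be the standard basis vectors. Voter $i$ forms the profile

$$y_i=b_i+\sum_{j\ne i}\omega_{ij}\xi_{ij}e_{\sigma(j)},\qquad b_i=t_i\mu_i+\omega_{ii}e_{\sigma(i)},$$

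and predicts $r(y_i)$. The term $t_i\mu_i$ comes from the media. The deterministic weights $\omega_{ij}\in(0,1]$ allow her to correct for her filter bubble, as in [3]. We write

$$S=\{i:r(y_i)\ne w\},\qquad s_i=\mathbb P(i\in S),\qquad \Lambda=\sum_i s_i.$$

Our proofs never use that $w$ is the true winner, so they apply with any candidate in its place.

### 2.4 Traditional media model

The probability vector $\mu_i$ is the forecast that voter $i$ receives, and $t_i\ge0$ is its weight. With unit weights $\omega_{ij}=1$, the profile $y_i$ is proportional to the maximum a posteriori estimate under a Dirichlet prior with parameters $1+t_i\mu_{i,\tau}$.

The *basic model* has two candidates, majority voting with ties going to $a_2$, unit weights and independent links. The shares are $(\pi_1,\pi_2)=(\frac12+\epsilon,\frac12-\epsilon)$. The link probabilities are $p$ within classes and $q$ across them. Every voter has $t_i=t$ and $\mu_i=(\pi_1-\delta,\pi_2+\delta)$. The resulting predictions are exactly those of [12].

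## 3 Theoretical analysis

We first study a single voter and then the whole electorate. Afterwards we specialise to influential and uninfluential media.

### 3.1 Individual voters - Results

A lower bound requires that a voter's sample can fluctuate in every direction that matters to the rule.

**Definition 2.** Voter $i$ is *$K$-regular* if, for every $A\in\mathcal A$, all eigenvalues of $\operatorname{Cov}(Ay_i)$ are at least $d_i/K$.

Under two-candidate majority voting with unit weights, every voter is $1$-regular. For any polyhedral rule with unit weights, a voter is regular for some fixed $K$ whenever each class contributes at least a fixed fraction of $d_i$.

For $A\in\mathcal A$ with $\ell$ rows, put $h_j=\omega_{ij}Ae_{\sigma(j)}\in[-1,1]^\ell$ and

$$\psi_{i,A}(\theta)=\log\mathbb E e^{\theta\cdot Ay_i}=\theta\cdot Ab_i+\sum_{j\ne i}\log\left(1-p_{ij}+p_{ij}e^{\theta\cdot h_j}\right).$$

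Fix $L\ge1$, and let $\theta=\theta_{i,A}$ minimise this convex function on $\mathcal B_L=\{\theta\ge0:\|\theta\|_1\le L\}$. Define

$$T_{i,A}=e^{\psi_{i,A}(\theta)}\prod_{\alpha=1}^{\ell}\frac1{1+\theta_\alpha\sqrt{d_i}},\qquad T_i=\sum_{A\in\mathcal A}T_{i,A}.$$

We call the term $T_{i,A}$ *free* if $\|\theta\|_1<L$, and *capped* otherwise. Note that $T_{i,A}\le1$.

**Theorem 1.** *Fix a polyhedral rule and $K,L\ge1$. There are $C,d_0,\kappa>0$, depending only on $\mathcal A,K,L$, such that every $K$-regular voter with $d_i\ge d_0$ satisfies*

$$\frac1C\sum_{A:\ T_{i,A}\text{ free}}T_{i,A}\ \le\ s_i\ \le\ C\,T_i.$$

*Moreover, for such a voter:*

*(a) Every capped term is at most $e^{-\kappa d_i}$.*

*(b) Suppose that $L$ is large enough in terms of $\mathcal A$ and $K$, the weights are $1$, $t_i\le Kd_i$, all $p_{ij}\le e^{-L}$, and each class contributes at least $d_i/K$ to $d_i$. Then no term is capped, so $T_i/C\le s_i\le CT_i$.*

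We need two lemmas. The first is a coarse local limit theorem, proved by the smoothing method of Stone [16]. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the fixed parameters.

**Lemma 1.** *Fix $\ell$ and $K'\ge1$, and let $d\geq 1$. Let $W=x_0+\sum_j\xi_jh_j$, where $h_j\in[-1,1]^\ell$ and the $\xi_j$ are independent Bernoulli variables with variances $v_j$. Suppose that $\sum_jv_j\le K'd$ and that all eigenvalues of $\Sigma=\operatorname{Cov}W$ are at least $d/K'$.*

*(a) Every axis-parallel unit cube $Q$ has $\mathbb P(W\in Q)\lesssim d^{-\ell/2}$.*

*(b) There are $R$ and $d_0$, depending only on $\ell$ and $K'$, such that $\mathbb P(\|W-x\|_\infty<R)\gtrsim d^{-\ell/2}$ whenever $d\ge d_0$ and $\|x-\mathbb EW\|_\infty\le3\sqrt d$.*

*Proof.* Take a nonzero, nonnegative, even, smooth function supported in $\{\|u\|_1\le\frac12\}$. Let $g$ be the square of its Fourier transform, normalised to have integral $1$. Then $g$ decays faster than any power and is positive on $[-1,1]^\ell$. Its transform $\hat g$ vanishes outside $\{\|u\|_1\le1\}$. Put $f(x)=\mathbb Eg(x-W)$.

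For $\|u\|_1\le1$ we have $|u\cdot h_j|\le1$, and so

$$|\mathbb Ee^{\mathrm iu\cdot W}|^2=\prod_j\left(1-4v_j\sin^2\frac{u\cdot h_j}{2}\right)\le\exp\left(-\frac{4d\|u\|_2^2}{\pi^2K'}\right). \tag{4}$$

Fourier inversion gives $f\lesssim d^{-\ell/2}$. For $x\in Q$ we have $f(x)\ge\mathbb P(W\in Q)\min_{[-1,1]^\ell}g$, which proves (a).

For (b), inversion gives

$$d^{\ell/2}f(\mathbb EW+\sqrt d\,z)=(2\pi)^{-\ell}\int\hat g(u/\sqrt d)\ \mathbb Ee^{\mathrm iu\cdot(W-\mathbb EW)/\sqrt d}\ e^{-\mathrm iu\cdot z}\,du.$$

Since $\mathbb E|\xi_j-\mathbb E\xi_j|^3\le v_j$, on bounded sets of $u$ the characteristic function in this integral equals $\exp(-u^{\mathsf T}\Sigma u/(2d)+O(d^{-1/2}))$. By (4), the integrand is dominated by a fixed Gaussian function. Hence the left side differs from the $N(0,\Sigma/d)$ density at $z$ by $o(1)$ as $d\to\infty$, uniformly in $z$ and $W$.

The eigenvalues of $\Sigma/d$ lie in $[1/K',\ell K']$. So there is $c_1>0$ such that $f(x)\ge c_1d^{-\ell/2}$ for large $d$ and all $x$ as in (b). By (a) and the decay of $g$, a large constant $R$ ensures that

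$$\mathbb E\left[g(x-W);\ \|x-W\|_\infty\ge R\right]\le\tfrac12c_1d^{-\ell/2}.$$

Therefore $\|g\|_\infty\,\mathbb P(\|W-x\|_\infty<R)\ge\frac12c_1d^{-\ell/2}$. ∎

**Lemma 2.** *Let $i$ be $K$-regular with $d=d_i$ large enough. Write $Y=Ay_i$, $\theta=\theta_{i,A}$ and $T=T_{i,A}$.*

*(a) $\mathbb P(Y\ge-\mathbf 1)\lesssim T$.*

*(b) $\mathbb P(Y\ge-\mathbf 1,\ Y_\alpha\le1)\lesssim T(\theta_\alpha+d^{-1/2})$ for each row $\alpha$.*

*(c) If $T$ is free, then $\mathbb P(Y>0)\gtrsim T$.*

*Proof.* Write $\psi=\psi_{i,A}$, and let $\tilde{\mathbb P}$ have density $e^{\theta\cdot Y-\psi(\theta)}$ with respect to $\mathbb P$. For every Borel set $U$,

$$\mathbb P(Y\in U)=e^{\psi(\theta)}\,\tilde{\mathbb E}\left[e^{-\theta\cdot Y};\,Y\in U\right]. \tag{5}$$

Under $\tilde{\mathbb P}$, the links out of $i$ remain independent. Their variances are

$$\tilde v_{ij}=\frac{v_{ij}e^{\theta\cdot h_j}}{(1-p_{ij}+p_{ij}e^{\theta\cdot h_j})^2}\in\left[e^{-\|\theta\|_1}v_{ij},\ e^{\|\theta\|_1}v_{ij}\right]. \tag{6}$$

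So Lemma 1 applies under $\tilde{\mathbb P}$, with $K'=Ke^L$, to $Y$ and to each of its subvectors.

(a) Let $F=\{\alpha:\theta_\alpha\sqrt d\ge1\}$. On $\{Y\ge-\mathbf 1\}$, the coordinates outside $F$ contribute a factor of at most $e^L$ to $e^{-\theta\cdot Y}$. Cover $[-1,\infty)^F$ by unit cubes and apply Lemma 1(a). The expectation in (5) is at most a constant times

$$d^{-|F|/2}\prod_{\alpha\in F}\sum_{z=-1}^\infty e^{-\theta_\alpha z}\ \lesssim\ \prod_{\alpha\in F}\frac1{\theta_\alpha\sqrt d}\ \asymp\ \prod_{\alpha=1}^\ell\frac1{1+\theta_\alpha\sqrt d}.$$

(b) Repeat this argument with the coordinates $F\cup\{\alpha\}$. Coordinate $\alpha$ now needs only two unit intervals. Its factor $(1+\theta_\alpha\sqrt d)^{-1}$ is therefore replaced by $O(d^{-1/2})$.

(c) Put $\bar Y=\tilde{\mathbb E}Y=\nabla\psi(\theta)$. Since $\|\theta\|_1<L$, optimality gives $\bar Y\ge0$ and $\theta\cdot\bar Y=0$. With the convention $1/0=\infty$, set

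$$n_\alpha=\left\lceil\frac{\min(\sqrt d,1/\theta_\alpha)}{2R}\right\rceil,\qquad U=\bar Y+\prod_\alpha(0,2Rn_\alpha).$$

On $\{Y\in U\}$ we have $Y>0$ and $\theta\cdot Y\le\ell+2RL$. The box $U$ contains $\prod_\alpha n_\alpha$ disjoint open cubes of side $2R$. If $d\ge R^2$, their centres lie within $3\sqrt d$ of $\bar Y$ in each coordinate. Lemma 1(b) gives

$$\tilde{\mathbb P}(Y\in U)\gtrsim\prod_\alpha\frac{n_\alpha}{\sqrt d}\gtrsim\prod_\alpha\frac1{1+\theta_\alpha\sqrt d},$$

and (5) completes the proof. ∎

*Proof of Theorem 1.* By (2),

$$\max_A\mathbb P(Ay_i>0)\le s_i\le\sum_A\mathbb P(Ay_i\ge0).$$

The two-sided bound now follows from Lemma 2(a) and (c).

(a) Formula (6) is valid at every point of $\mathcal B_L$. Hence the Hessian of $\psi=\psi_{i,A}$ has eigenvalues at least $e^{-L}d_i/K$ there. At the minimiser, $\nabla\psi(\theta)\cdot(0-\theta)\ge0$. Since $\psi(0)=0$, Taylor's theorem gives

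$$-\psi(\theta)\ge\frac{e^{-L}}{2K}\,d_i\|\theta\|_2^2. \tag{7}$$

A capped term has $\|\theta\|_2^2\ge L^2/\ell$, which proves (a).

(b) Let $\theta\ge0$ have $\|\theta\|_1=L$. By (3), there is a class $H_\tau$ on which $\theta\cdot h_j\ge\gamma_AL$. For this class we use $\log(1+x)\ge x/2$ on $[0,1]$, with $x=p_{ij}(e^{\gamma_AL}-1)$. Each other summand of $\psi$ is at least $-Lp_{ij}$ by Jensen's inequality, and $\sum_jp_{ij}\le2d_i$. Thus

$$\psi(\theta)\ge\frac{(e^{\gamma_AL}-1)d_i}{2K}-2Ld_i-L(Kd_i+1).$$

For large $L$ this exceeds $\psi(0)=0$, so $\theta$ is not the minimiser. ∎

### 3.2 The whole electorate - Results

Reciprocated links make the predictions dependent. The next theorem shows that this does not move the threshold.

**Theorem 2.** *(a) For every rule, $1-e^{-\Lambda/2}\le\mathbb P(S\ne\emptyset)\le\Lambda$.*

*Now fix a polyhedral rule and $K,L\geq 1$, and let every voter be $K$-regular with $d_i\ge d_0$.*

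*(b) Let $S'$ contain each voter $i$ independently with probability $s_i$. Then*

$$d_{\mathrm{TV}}(S,S')\lesssim\sum_{i,A}T_{i,A}^2\log(e/T_{i,A}).$$

*(c) Suppose that the capped terms of all voters sum to $o(1)$. This holds if $\min_id_i\ge(2/\kappa)\log n$, or if every voter meets the conditions of Theorem 1(b). Then nobody is surprised with high probability if and only if $\sum_iT_i\to0$. If $\sum_iT_i\to\infty$, somebody is surprised with high probability. If $\sum_iT_i=O(1)$ and $\max_iT_i\to0$, then $d_{\mathrm{TV}}(|S|,\mathrm{Poisson}(\Lambda))\to0$.*

*Proof.* (a) The upper bound is the union bound. For the lower bound we use Finner's inequality [6]: if $g_1,\dots,g_n\ge0$ are functions of independent variables and each variable enters at most two of them, then $\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^2)^{1/2}$. Take the pairs $(\xi_{ij},\xi_{ji})$ as the variables, and let $g_i$ indicate $i\notin S$. This gives $\mathbb P(S=\emptyset)\le\prod_i(1-s_i)^{1/2}\le e^{-\Lambda/2}$.

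(b) We use Lindeberg's replacement method. One pair at a time, replace the law of $(\xi_{ij},\xi_{ji})$ by the product of its marginals. The law of each $y_i$ never changes. At the end the $y_i$ are independent, so the surprised set has the law of $S'$.

Call $\xi_{ij}$ *pivotal* if flipping it changes whether $i\in S$, and let $\iota_{ij}$ be the probability of this event. One replacement changes the mass of $(x,x')\in\{0,1\}^2$ by $-(-1)^{x+x'}\chi_{ij}$, where

$$\chi_{ij}=\operatorname{Cov}(\xi_{ij},\xi_{ji}),\qquad|\chi_{ij}|\le\sqrt{v_{ij}v_{ji}}.$$

Fix all other links, and let $f(x,x')$ be the indicator of a given event about $S$. The sum $\sum_{x,x'}(-1)^{x+x'}f(x,x')$ has absolute value at most $2$. It vanishes unless both $\xi_{ij}$ and $\xi_{ji}$ are pivotal. These two pivotal events depend on disjoint sets of pairs, so they are independent. The replacement therefore changes the probability of the given event by at most

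$$2|\chi_{ij}|\iota_{ij}\iota_{ji}\le v_{ij}\iota_{ij}^2+v_{ji}\iota_{ji}^2.$$

Summing over all replacements gives $d_{\mathrm{TV}}(S,S')\le\sum_i\sum_{j\ne i}v_{ij}\iota_{ij}^2$.

Suppose that $\xi_{ij}$ is pivotal. By (2), there is an $A$ such that one of the two possible profiles satisfies $Ay\ge0$ and the other fails $Ay>0$. Their images under $A$ differ by at most $1$ in each coordinate. So both satisfy $Ay\ge-\mathbf1$ and $(Ay)_\alpha\le1$ for some $\alpha$. Lemma 2(b) and (7) give

$$\iota_{ij}\lesssim\sum_AT_{i,A}\left(\|\theta_{i,A}\|_1+d_i^{-1/2}\right)\lesssim d_i^{-1/2}\sum_AT_{i,A}\sqrt{\log(e/T_{i,A})}.$$

Squaring and using $\sum_jv_{ij}=d_i$ proves (b).

(c) Theorem 1 gives $C^{-1}\sum_iT_i-o(1)\le\Lambda\le C\sum_iT_i$, so the first two claims follow from (a). Under the last hypothesis the bound in (b) tends to zero. By Le Cam's inequality [11], $d_{\mathrm{TV}}(|S'|,\mathrm{Poisson}(\Lambda))\le\sum_is_i^2$, which also tends to zero. ∎

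### 3.3 Influential media - Results

We now evaluate the formula in block models, with a media weight proportional to the size of a neighbourhood. Fix a polyhedral rule, a winner $w$, shares $\pi_\tau>0$, numbers $P_{\sigma\tau}>0$, a forecast $\mu$ and $c\ge0$. Take unit weights and

$$|H_\tau|=n\pi_\tau+O(1),\qquad p_{ij}=\frac DnP_{\sigma(i)\sigma(j)},\qquad t_i=cD,\qquad\mu_i=\mu.$$

We consider two regimes.

- *Dense:* $D=n$ and all $P_{\sigma\tau}<1$. Put $G(x,\eta)=\log(1-x+xe^\eta)$.
- *Sparse:* $D\to\infty$ and $D=O(\sqrt n)$. Put $G(x,\eta)=x(e^\eta-1)$.

The typical view of class $\sigma$ is $\bar y_\sigma=c\mu+(\pi_\tau P_{\sigma\tau})_\tau$. Define

$$\phi_{\sigma,A}(\theta)=c\,\theta\cdot A\mu+\sum_\tau\pi_\tau G\left(P_{\sigma\tau},(A^{\mathsf T}\theta)_\tau\right),\qquad J_\sigma=\min_{A\in\mathcal A}\left(-\inf_{\theta\ge0}\phi_{\sigma,A}(\theta)\right).$$

Call class $\sigma$ *nondegenerate* if the infimum is attained for every $A$ that achieves this minimum. In that case, let $\rho_\sigma$ be the least number of positive coordinates among the corresponding minimisers.

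**Theorem 3.** *In either regime, let $i\in H_\sigma$.*

*(a) $J_\sigma>0$ if and only if $w$ wins throughout a neighbourhood of $\bar y_\sigma$. For each $J'<J_\sigma$, we have $s_i\le e^{-J'D}$ for large $n$.*

*(b) If $\sigma$ is nondegenerate, which always holds in the sparse regime, then*

$$s_i=\Theta\left(D^{-\rho_\sigma/2}e^{-J_\sigma D}\right).$$

*(c) Let all classes be nondegenerate, and let $(J,\rho)$ be the lexicographically least pair $(J_\sigma,\rho_\sigma)$. Then*

$$\mathbb P(S\ne\emptyset)=\Theta\left(\min\{1,\ nD^{-\rho/2}e^{-JD}\}\right).$$

*In the sparse regime with $J>0$, nobody is surprised with high probability if and only if*

$$JD-\log n+\frac\rho2\log\log n\to+\infty.$$

*If this expression tends to $-\infty$, somebody is surprised with high probability.*

*Proof.* Each class contributes $\Theta(D)$ to $d_i$, so all voters are $K$-regular for a fixed $K$. For fixed $L$ we have, uniformly on $\mathcal B_L$,

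$$\psi_{i,A}=D\phi_{\sigma,A}+O(1). \tag{8}$$

In the sparse regime this uses $\log(1+x)=x+O(x^2)$, with total error $O(D^2/n)=O(1)$.

(a) The function $\phi_{\sigma,A}$ is convex, vanishes at $0$, and has gradient $A\bar y_\sigma$ there. So $J_\sigma>0$ exactly when no $A$ has $A\bar y_\sigma\ge0$. This is an open condition on $\bar y_\sigma$, and by (2) it implies that $w$ wins nearby. Conversely, suppose that $A\bar y_\sigma\ge0$. Adding any small positive multiple of a vector $y>0$ with $Ay>0$ then makes $w$ lose. The bound on $s_i$ follows from (8) and the inequality $\mathbb P(Ay_i\ge0)\le e^{\psi_{i,A}(\theta)}$, valid for every $\theta\ge0$.

(b) In the sparse regime, (3) shows that $\phi_{\sigma,A}$ grows exponentially in $\|\theta\|_1$, so its infimum is attained.

In either regime, choose $L$ larger than the $1$-norm of the minimiser $\theta^*$ for each $A$ that achieves $J_\sigma$. Increase $L$ until every other $A$ has $\min_{\mathcal B_L}\phi_{\sigma,A}<-J_\sigma$. By (8), the terms of these other matrices are exponentially smaller than $e^{-J_\sigma D}$.

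Let $A$ achieve $J_\sigma$. Its rows are independent, so $\phi_{\sigma,A}$ is strongly convex on $\mathcal B_L$. Then (8) implies

$$\psi_{i,A}(\theta_{i,A})=-J_\sigma D+O(1),\qquad\theta_{i,A}=\theta^*+O(D^{-1/2}).$$

The term $T_{i,A}$ is therefore free for large $n$. Its factor $1+\theta_\alpha\sqrt{d_i}$ is $\Theta(\sqrt D)$ if $\theta^*_\alpha>0$, and $\Theta(1)$ otherwise. Theorem 1 gives (b).

(c) By (b), $\log\Lambda=\log n-JD-\frac\rho2\log D+O(1)$. Now apply Theorem 2(a). For the threshold, note that $\log D=\log\log n+O(1)$ when $JD\in[\frac12\log n,2\log n]$. Outside this interval, $-\log\Lambda$ and the displayed expression diverge with the same sign. ∎

If $P$ has diagonal entries $p$ and off-diagonal entries $q$, then

$$\bar y_\sigma=q\pi+(p-q)\pi_\sigma e_\sigma+c\mu. \tag{9}$$

Requiring $w$ to win near each of these $k$ profiles is the many-candidate form of (1). For two candidates we obtain the exact order of the errors in [12].

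**Corollary 1.** *In the basic model with fixed parameters, let $0<q<p<1$ and $t=cn$. Suppose that $\nu=2c(\epsilon-\delta)$ lies in $(-\pi_1,\pi_2)$, and that class $\sigma$ is not exactly on its threshold in (1). Put*

$$I_\sigma=-\min_{\theta\in\mathbb R}\left\{\pi_2\log(1-P_{\sigma2}+P_{\sigma2}e^\theta)+\pi_1\log(1-P_{\sigma1}+P_{\sigma1}e^{-\theta})-\nu\theta\right\}.$$

*Then $I_\sigma>0$. A given voter of $H_\sigma$ makes the less likely prediction with probability $\Theta(n^{-1/2}e^{-I_\sigma n})$. Some voter of $H_\sigma$ does so with probability $\Theta(n^{1/2}e^{-I_\sigma n})$.*

*Proof.* The function in braces has limiting slopes $-\pi_1-\nu<0$ and $\pi_2-\nu>0$, so its minimum is attained. Its derivative at $0$ is $\pi_2P_{\sigma2}-\pi_1P_{\sigma1}-\nu$, which vanishes exactly on the threshold. If this derivative is negative, apply Theorem 3(b) with $w=a_1$ and $A=(-1,1)$. Otherwise use $w=a_2$ and $A=(1,-1)$. In both cases $\rho_\sigma=1$. The last claim follows because predictions in the basic model are independent. ∎

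If $\nu\notin[-\pi_1,\pi_2]$, the media outweigh every possible neighbourhood and the predictions are deterministic.

The sparse two-candidate exponent has a closed form. Put $\lambda_\tau=\pi_\tau P_{\sigma\tau}$ and $V=\sqrt{\nu^2+4\lambda_1\lambda_2}$. If $\lambda_1+\nu>\lambda_2$, the minimiser satisfies $e^\theta=(\nu+V)/(2\lambda_2)$, and

$$J_\sigma=\lambda_1+\lambda_2-V+\nu\log\frac{\nu+V}{2\lambda_2}.$$

At $\nu=0$ this is the known exponent $(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2$ of [1, 4, 13].

### 3.4 Uninfluential media - Results

Theorems 1 and 2 are uniform in the media weight and the margin, so they also cover weak media and near-ties. For two candidates they give the following criterion, in the classical range of Cramér's moderate deviations.

**Corollary 2.** *Consider two-candidate majority voting with winner $a_1$, unit weights and $\min_id_i\ge\log^3n$. Put $z_i=\max\{0,\mathbb E(y_{i,1}-y_{i,2})\}/\sqrt{d_i}$. Nobody is surprised with high probability if and only if*

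$$\sum_i\frac{e^{-z_i^2/2}}{1+z_i}\to0.$$

*Proof.* Take $K=L=1$. If $z_i=0$, then $T_i=1$. Otherwise (6) gives, for $0\le\theta\le1$,

$$\psi''(\theta)\asymp d_i,\qquad\psi(\theta)=-z_i\sqrt{d_i}\,\theta+\tfrac12d_i\theta^2+O(d_i\theta^3).$$

If $z_i\le2\sqrt{\log n}$, the minimiser is $\Theta(z_i/\sqrt{d_i})$ and the cubic error is $O(1)$. Hence $T_i\asymp e^{-z_i^2/2}/(1+z_i)$. For larger $z_i$, substituting $\theta=2\sqrt{\log n/d_i}$ shows that $T_i=O(n^{-2})$, and the summand is also $O(n^{-2})$. Theorem 2(c) completes the proof. ∎

In the basic model with fixed $\epsilon$, $\delta$ and $0<q<p<1$, a minority voter has

$$\mathbb E(y_{i,1}-y_{i,2})=n(q\pi_1-p\pi_2)+2t(\epsilon-\delta)+O(1).$$

This has two consequences.

1. If $q\pi_1>p\pi_2$ and $t=o(n)$, nobody is surprised with high probability. An example is $\epsilon=\frac14$, $p=0.2$, $q=0.1$. Theorem 4 of [12] asserts that uninfluential media leave the whole minority surprised whenever $p>q$. That assertion needs a further hypothesis, such as $p\pi_2>q\pi_1$.
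2. Suppose that $q\pi_1=p\pi_2$ and $\delta<\epsilon$, and let $d$ be the effective degree of a minority voter. Nobody is surprised with high probability exactly when $4t^2(\epsilon-\delta)^2/d-2\log n+\log\log n\to\infty$. The critical media weight thus has order $\sqrt{n\log n}$.

## 4 Analysis of two examples

Both examples use single-winner STV, which repeatedly eliminates a candidate with the fewest first places. In both, $P$ has diagonal entries $p$ and off-diagonal entries $q$.

### 4.1 The threshold depends on the rule

For a scoring rule every $A$ has one row, so $\rho_\sigma=1$ for each nondegenerate class with $J_\sigma>0$. Under STV, the likeliest mistake can require several upsets at once.

**Proposition 1.** *For every $m\ge3$ there is a sparse block model for STV with $m$ candidates, $m$ ballots, $p>q$ and $c>0$, in which $J_\sigma>0$ and $\rho_\sigma=m-1$ for every class.*

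*Proof.* Ballot $1$ begins $a_1\succ a_m$. For $2\le\tau<m$, ballot $\tau$ begins $a_\tau\succ a_1\succ a_m$. Ballot $m$ begins with $a_m$. Let

$$y^*=(1,1,2,4,\dots,2^{m-2}),\qquad(Ay)_j=y_1+\dots+y_j-y_{j+1}\quad(1\le j<m).$$

The rows of $A$ are independent, and $Ay^*=0$.

Consider profiles in a small conical neighbourhood $U$ of $y^*$. As long as $a_1$ survives, the two lowest candidates in round $j$ are $a_1$ and $a_{j+1}$, and $a_1$ leads $a_{j+1}$ by $(Ay)_j$. If $a_1$ is eliminated, its ballots pass to $a_m$, which then wins. So (2) holds on $U$ with $w=a_m$ and the single matrix $A$.

For a small $\zeta>0$, take $\pi_\tau\propto y^*_\tau e^{-\zeta(A^{\mathsf T}\mathbf1)_\tau}$ and $\mu=\pi$. Start with $(p,q,c)=(1,1,0)$. Then $\nabla\phi_{\sigma,A}(\zeta\mathbf1)\propto Ay^*=0$, so the minimiser is $\zeta\mathbf1$. In particular $A\pi=\nabla\phi_{\sigma,A}(0)\not\ge0$, and $a_m$ is the true winner.

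The value $J'=-\min\phi_{\sigma,A}$ is positive and tends to $0$ with $\zeta$. Chernoff's bound gives $\mathbb P(y_i\notin U)\le e^{-\kappa'D}$ for large $D$. Here $\kappa'>0$ is uniform over small $\zeta$ and over $(p,q,c)$ near $(1,1,0)$. Fix $\zeta$ so that $J'<\kappa'$.

By strict convexity, a small change to $p>q$ and $c>0$ keeps $0<J'<\kappa'$ for every class, and keeps all $m-1$ coordinates of the minimiser positive. Lemma 2 and the calculation in Theorem 3(b), applied to the matrix $A$, give $s_i=\Theta(D^{-(m-1)/2}e^{-J'D})$. Comparing with Theorem 3(b) yields $J_\sigma=J'$ and $\rho_\sigma=m-1$. ∎

### 4.2 Accurate media can create surprise

One conclusion of [12] is that unbiased media reduce surprise. This persists for a scoring rule with a strict winner at $\pi$: if $w$ wins at $y$, it also wins at $y+t\pi$. This is the consistency property studied by Young [19]. STV is known to lack it [7], and the conclusion can then fail for an entire class of voters.

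**Proposition 2.** *Consider STV in the dense regime with $p=0.7$, $q=0.5$, accurate media $\mu=\pi$, and the following electorate.*

| Ballot | Share |
|---|---|
| $a_1\succ a_2\succ a_3$ | 53% |
| $a_2\succ a_1\succ a_3$ | 14% |
| $a_2\succ a_3\succ a_1$ | 13% |
| $a_3\succ a_2\succ a_1$ | 20% |

*If $0\le c<\frac1{14}$ or $c>\frac16$, nobody is surprised with high probability. If $\frac1{14}<c<\frac16$, every voter in the last class is surprised with high probability.*

*Proof.* The true winner is $a_1$. By (9), up to scaling, each class sees the true profile with its own share multiplied by $1+x$, where $x=0.2/(0.5+c)\le0.4$. The first three classes see an absolute majority for $a_1$, since $47+14x<53$. For the last class there are three cases.

- If $x<0.3$, that is $c>\frac16$, then $a_1$ has an absolute majority.
- If $0.3<x<0.35$, that is $\frac1{14}<c<\frac16$, then $a_3$ is eliminated. Now $a_2$ wins with $47+20x>53$.
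- If $x>0.35$, that is $c<\frac1{14}$, then $a_2$ is eliminated. Now $a_1$ wins with $67$ against at most $41$.

All these comparisons are strict. Apply Theorem 3(a) to each class with its perceived winner in the role of $w$, and take a union bound. ∎

## 5 Conclusion

For a fixed polyhedral rule and regular voters of large effective degree, finitely many convex minimisations determine the probability of surprise, up to constants and exponentially small capped terms. In nondegenerate block models, the optimal value gives the exponent and the number of positive multipliers gives the polynomial correction. This answers the question of [12] about more than two candidates for the standard rules, under the tie-breaking convention of Section 2.1.

Some cases remain open. Our constants depend on the rule, so the results do not cover a number of candidates that grows with $n$. We also have no matching lower bound for capped terms or for voters of small effective degree, where rounding and tie-breaking can change the order of the probability.
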